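# The Stochastic Bellman Equation When Expected Returns Need Not Converge: A General Principle and an Independence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Borel stochastic dynamic programs in which the expected partial sums of returns are evaluated by an operator L lying between lim inf and lim sup. We assume that the finite-horizon values are bounded above by a nonnegative function whose discounted expectation does not increase. The value function solves the Bellman equation in all such problems if and only if L is a Banach limit that commutes with optimization under the integral sign. For such an L, we give necessary and sufficient conditions for a solution to be the value function. We construct such an L under the continuum hypothesis or Martin's axiom. We deduce that ZFC, if consistent, neither proves nor refutes that the Bellman equation of every such problem has a universally measurable solution between the lim inf and lim sup value functions. If the transitions have densities with respect to a fixed measure, every Banach limit works and no additional axiom is needed.

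*Keywords:* Stochastic dynamic programming, Bellman equation, value function, Banach limit, medial limit.

*JEL Classification:* C61, C65

## 1 Introduction

Recursive methods rest on identifying the value function with a solution of the Bellman equation. In undiscounted models, and in models whose returns grow as fast as they are discounted, the partial sums of returns need not converge. The objective must then be defined by some limit operator L, and there are two things to establish:

A. Does the resulting value function solve the Bellman equation?

B. How can it be recognized among the solutions?

For deterministic problems with L = lim inf or L = lim sup, Kamihigashi (2008) settles Question A, and Kamihigashi and Le Van (2015) settle Question B. This paper takes up both questions under uncertainty, where L is applied to the *expected* partial sums.

Concerning Question A, the classical theory on Borel spaces covers discounted, positive and negative problems, in which these sums converge (Blackwell, 1965; Strauch, 1966; Bertsekas and Shreve, 1978). Without convergence, the Bellman equation can fail even with finitely many states (Bertsekas and Yu, 2016). Gambling theory avoids this by taking the limit inside the expectation, and its "thrifty" and "equalizing" conditions are closely related to Question B (Dubins and Savage, 1965; Karatzas and Sudderth, 2010). That device is of no help when returns keep fluctuating: for independent fair returns of ±1, the pathwise lim inf and lim sup are −∞ and ∞.

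It is thus natural to look for a better operator. Evaluations of infinite streams involving Banach limits are studied by Marinacci (1998) and Neyman (2023), the latter with applications to finite decision processes. Xu (2026) asks which evaluations support dynamic programming. Under the continuum hypothesis (CH), Mokobodzki and Christensen constructed *medial limits*, which commute with integration (Meyer, 1973; Christensen, 1974). These handle Markov chains without control (Kaimanovich and Fisher, 1998). Larson (2009) showed that their existence cannot be proved in ZFC, the usual axioms of set theory.

With control, commuting with integration is not enough. Under CH we exhibit a medial Banach limit for which the Bellman equation fails. What is needed is that L commute with optimization under the integral sign. We call such a Banach limit a *Bellman limit*.

For Borel problems satisfying an upper bound on finite-horizon values (Assumption 1), we show that Bellman limits are exactly the operators for which the answer to Question A is always yes. We also answer Question B for them. Our main result is that Bellman limits exist under CH or Martin's axiom. Together with Larson's theorem, it shows that the existence of an operator that works for all these problems is independent of ZFC.

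## 2 A General Principle

All spaces are standard Borel, and measures are finite, nonnegative and completed. If $\varphi:\Omega\to Y$ is Borel, then $\varphi(\Omega)$ is analytic, hence universally measurable. By the Jankov–von Neumann theorem, any measure $\kappa$ concentrated on $\varphi(\Omega)$ can be *lifted*: it is the image $\varphi_*\nu$ of a measure $\nu$ on $\Omega$ (Kechris, 1995, Theorems 18.1 and 21.10).

Let $X$ and $A$ be the state and action spaces. Let $D\subset X\times A$ be Borel, with nonempty sections $\Gamma(x)$. Let $q(\cdot|x,a)$ be a Borel transition probability, let $u:D\to[-\infty,\infty)$ be Borel, and let $\beta>0$.

A *plan* is a law $P$ of a sequence $(x_t,a_t)_{t\ge0}$ in $D$ under which $x_{t+1}$ has conditional law $q(\cdot|x_t,a_t)$ given the past. Let $\Pi(\kappa)$ be the set of plans with initial law $\kappa$, and let $\Pi(x)=\Pi(\delta_x)$. Let $P^T$ be the law of the sequence from date $T$ on, which is again a plan.

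We use the following standard facts (Strauch, 1966; Yu, 2022). The set $\Pi=\{(x,P):P\in\Pi(x)\}$ is Borel and has nonempty sections. The plans in $\Pi(\kappa)$ are exactly the mixtures $\int P\,d\nu$, where $\nu$ is a probability on $\Pi$ with first marginal $\kappa$.

Define $U_0=0$ and
$$U_T(P)=\mathbb E_P\sum_{t=0}^{T-1}\beta^tu(x_t,a_t),\qquad U(P)=(U_T(P))_{T\ge1}.$$

**Assumption 1.** There is a Borel function $W:X\to[0,\infty)$ such that
$$u(x,a)\le W(x),\qquad \beta\int W\,dq(\cdot|x,a)\le W(x),\qquad U_T(P)\le W(x)$$
for all $(x,a)\in D$, $P\in\Pi(x)$ and $T\ge 1$.

The first two inequalities make $U_T$ well defined. By a *problem* we mean a model satisfying Assumption 1. The assumption holds if $\beta<1$ and $u$ is bounded above. It holds if $\beta=1$ and the finite-horizon values are uniformly bounded above. It also holds in the linear growth and cake eating examples of Kamihigashi and Le Van (2015). It cannot simply be dropped; see Subsection 4.2.

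A problem is *dominated* if all the $q(\cdot|x,a)$ are absolutely continuous with respect to one measure. This includes all problems with countably many states.

Call a probability $\kappa$ on $X$ *admissible* if $\int W d\kappa<\infty$. The next lemma is a version of Gale's (1967) division of programmes into good and bad.

**Lemma 2.1.** *If $\kappa$ is admissible and $P\in\Pi(\kappa)$, then for all $T,n\ge0$,*
$$U_{T+n}(P)=U_T(P)+\beta^TU_n(P^T)\le U_T(P)+\int W d\kappa. \tag{1}$$
*Hence $U(P)$ is bounded or tends to $-\infty$.*

*Proof.* Since $P^T$ is a mixture of plans from single states, $\beta^TU_n(P^T)\le\beta^T\mathbb E_PW(x_T)\le\int Wd\kappa$. □

We call $P$ *good* if $U(P)$ is bounded. A *limit operator* is any map $L:\ell^\infty\to\mathbb R$ with $\liminf\le L\le\limsup$. We set $Lz=\pm\infty$ if $z_T\to\pm\infty$. The value function is
$$v_L(x)=\sup_{P\in\Pi(x)}LU(P).$$
We write $\underline v$ and $\overline v$ for the cases $L=\liminf$ and $L=\limsup$. Thus $\underline v\le v_L\le\overline v\le W$.

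Let $V$ be the set of universally measurable $v:X\to[-\infty,\infty)$ such that $\mathbb E_Pv^+(x_T)<\infty$ for all $(x,P)\in\Pi$ and all $T$. A *solution of the Bellman equation* is a function $v\in V$ satisfying
$$v(x)=\sup_{a\in\Gamma(x)}\Big\{u(x,a)+\beta\int v\,dq(\cdot|x,a)\Big\},\qquad x\in X. \tag{2}$$

Let $\sigma$ be the shift on sequences. A *Banach limit* is a linear limit operator with $L\sigma=L$. A map into $\ell^\infty$ is called Borel if its coordinates are Borel, and it is integrated coordinatewise. Given a Borel surjection $\varphi:\Omega\to Y$ and a bounded Borel map $f:\Omega\to\ell^\infty$, define
$$h_L(y)=\sup_{\varphi(\omega)=y}Lf(\omega),\qquad \Lambda_L(\kappa)=\sup_{\varphi_*\nu=\kappa}L\int f\,d\nu .$$

**Definition.** A Banach limit $L$ is a *Bellman limit* if, for all such $\varphi$ and $f$, the function $h_L$ is universally measurable and
$$\Lambda_L(\kappa)=\int h_L\,d\kappa\quad\text{for every measure $\kappa$ on $Y$.} \tag{3}$$

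Think of $y$ as observed and $\omega$ as chosen. Then (3) says that the ex ante optimum is the expectation of the ex post optimum. When $\varphi$ is the identity there is no choice, and (3) reads $L\int f\,d\kappa=\int Lf\,d\kappa$. This special case, including the measurability of $Lf$, is what it means for $L$ to be *medial*.

We can now answer Questions A and B.

**Theorem 1.** *Let $L$ be a limit operator.*

*(i) The function $v_L$ solves the Bellman equation in every problem if and only if $L$ is a Bellman limit.*

*(ii) It does so in every dominated problem if and only if $L$ is a Banach limit.*

**Theorem 2.** *Suppose that $L$ is a Bellman limit, or that $L$ is a Banach limit and the problem is dominated. Let $v$ solve the Bellman equation, and put $R_T(P)=\beta^T\mathbb E_Pv(x_T)$. Then $v=v_L$ if and only if both of the following hold:*

*(a) For every $x$ and every good $P\in\Pi(x)$, we have $LR(P)\ge0$.*

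*(b) For every $x$ with $v(x)>-\infty$ and every $\epsilon>0$, some $P\in\Pi(x)$ satisfies*
$$v(x)\le U_T(P)+R_T(P)+\epsilon\ \text{ for all }T,\qquad LR(P)\le\epsilon .$$

*Proofs.* See Appendix A, which also shows that $LR(P)$ is defined in (a) and (b). □

Conditions (a) and (b) are the stochastic counterparts of those of Kamihigashi and Le Van (2015). Since Banach limits exist, the two theorems settle the dominated case in ZFC. However, a model in which next period's capital is chosen exactly from an interval is not dominated. It remains to ask whether Bellman limits exist.

## 3 Existence and Independence

Consider the following hypothesis, which follows from CH and also from Martin's axiom:

**(N)** The union of fewer than $2^{\aleph_0}$ Lebesgue null sets is null.

**Theorem 3.** *Under (N), a Bellman limit exists.*

*Proof.* See Appendix B. □

As in Mokobodzki's construction, the proof treats one measure at a time. The new difficulty is that $L$ must be controlled on *all* choices over almost every $y$, and not only almost everywhere for one measure on $\Omega$. The next result shows that this is a real additional requirement.

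**Proposition 1.** *Under CH, there are a medial Banach limit $L$ and a problem in which $v_L$ is universally measurable but violates (2).*

*Proof.* See Appendix C. □

By a *measurable charge* we mean a finitely additive probability on all subsets of $\mathbb Z_+$ that vanishes on finite sets and is universally measurable as a function on $\{0,1\}^{\mathbb Z_+}$. Larson (2009, Corollary 3.3) proved that if ZFC is consistent, then so is ZFC together with the nonexistence of measurable charges.

**Theorem 4.** *If ZFC is consistent, each of the following statements about problems satisfying Assumption 1 is independent of ZFC:*

*(S1) There is a limit operator $L$ such that $v_L$ solves the Bellman equation in every problem.*

*(S2) In every problem, the Bellman equation has a solution $v$ with $\underline v\le v\le\overline v$.*

*Proof.* Hypothesis (N) is consistent with ZFC, and it implies (S1) by Theorems 1 and 3. Clearly (S1) implies (S2). Subsection 4.3 shows that (S2) yields a measurable charge. Now apply Larson's theorem. □

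Statement (S2) mentions no generalized limit. It is already independent for the single piecewise linear problem of Subsection 4.3. We do not know whether the existence of a medial limit implies that of a Bellman limit.

The same conclusion holds for the long-run average criterion.

**Corollary 1.** *Consider models with $\beta=1$ and bounded $u$, without Assumption 1. Let $\underline g(x)$ and $\overline g(x)$ be the suprema over $\Pi(x)$ of $\liminf U_T/T$ and $\limsup U_T/T$. If ZFC is consistent, it is independent of ZFC whether every such model admits a universally measurable $g$ with*
$$\underline g\le g\le\overline g,\qquad g(x)=\sup_{a\in\Gamma(x)}\int g\,dq(\cdot|x,a).$$

*Proof.* Under (N), take a Bellman limit $L$. Let $f(P)=(U_T(P)/T)_T$, let $\varphi:\Pi\to X$ be the projection, and let $g=h_L$. By (3), $\sup_{\Pi(\kappa)}Lf=\int g\,d\kappa$. Also $Lf(P)=Lf(P^1)$, since the two sequences differ by a null sequence. Optimizing first over $P^1$ and then over the initial action gives the equation.

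Conversely, take the model of Subsection 4.3 with return $\psi$. The argument given there turns any such $g$ into a measurable charge. □

## 4 Examples without Discounting

In this section $\beta=1$. There is a single action unless stated otherwise.

### 4.1 Both lim inf and lim sup Fail

We add a lottery to the example in Kamihigashi and Le Van (2015, Subsection 5.1). Let $X=\{-1,0,1\}$ and $u(x)=x$. States $1$ and $-1$ alternate, and state $0$ moves to each with probability $1/2$.

Then $\underline v(0)=\overline v(0)=0$. But the right side of (2) at $0$ is $-1/2$ for $\underline v$ and $1/2$ for $\overline v$. Every Banach limit gives $v_L(x)=x/2$, which solves (2).

### 4.2 Assumption 1 Cannot Be Dropped

From an initial state with zero return, move to branch $n\ge1$ with probability $2^{-n}$. On that branch, $2^n$ is received at date $n$ and repaid at date $n+1$, and all other returns are zero.

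From the initial state, $U_T=1$ for all $T\ge2$. From the start of each branch, $U_T$ is eventually $0$. Thus (2) fails for every limit operator.

### 4.3 A Piecewise Linear Problem

Let $\theta,\chi:[0,1]\to[0,1]$ be linear between the points $0,\frac13,\frac23,1$. At these points let $\theta$ take the values $0,1,0,1$, and let $\chi$ take the values $0,0,1,1$.

Let $X=[0,1]^3$. At $x=(s_1,s_2,s_3)$, an index $i$ is drawn uniformly, and the next state is $(\theta s_i,\theta s_i,\theta s_i)$. Put
$$\psi(x)=\tfrac13\sum_i\chi(s_i),\qquad u(x)=\tfrac13\sum_i\chi(\theta s_i)-\psi(x).$$
Then $U_T=\frac13\sum_i\chi(\theta^Ts_i)-\psi(x)$, and Assumption 1 holds with $W=1$.

For $E\subset\mathbb Z_+$, let $s_E=\sum_{t\in E}2\cdot3^{-t-1}$, so that $\chi(\theta^Ts_E)=1_E(T)$. Suppose that $v$ is a solution between $\underline v$ and $\overline v$. Let $g=v+\psi$ and $\lambda(E)=g(s_E,s_E,s_E)$. By (2) we have $g(x)=\int g\,dq(\cdot|x)$, and hence
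$$3g(s_E,s_F,s_G)=\lambda(E)+\lambda(F)+\lambda(G).$$
This number lies between the lim inf and the lim sup of the sequence $1_E+1_F+1_G$.

It follows that $0\le\lambda\le1$, that $\lambda$ vanishes on finite sets, and that $\lambda(E)+\lambda(F)+\lambda(G)=1$ for every partition $(E,F,G)$ of $\mathbb Z_+$. Comparing $(E,F,G)$ with $(E\cup F,\emptyset,G)$ shows that $\lambda$ is finitely additive. It is universally measurable because $E\mapsto s_E$ is continuous. Thus $\lambda$ is a measurable charge.

### 4.4 A Universal Problem

Fix $r>0$ and let $Z=[-r,r]^{\mathbb N}$. The states are the points $z\in Z$ and the probabilities $\gamma$ on $Z$. At $z$, the return is $z_2-z_1$ and the next state is $\sigma z$. At $\gamma$, the return is $\int z_1d\gamma$ and the next state is drawn from $\gamma$. Then
$$U_T=z_{T+1}-z_1\ \text{ from }z,\qquad U_T=\int z_T\,d\gamma\ \text{ from }\gamma, \tag{4}$$
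and we may take $W=2r$.

Here every probability on $Z$ is a transition law, so (2) makes sense only if $v$ is universally measurable on $Z$. For $r=1$, any $v$ between $\underline v$ and $\overline v$ satisfying (2) again gives a measurable charge: consider $v(z)+z_1$, and let $\gamma$ be uniform on three indicator sequences. Thus Theorem 4 is not an artifact of the measurability requirement in $V$.

Given $\varphi$ and $f$ as in the Definition, with $\|f\|\le r$, and a probability $\kappa$ on $Y$, we form the *extended problem* by adding a state $x_*$ and the states $y\in Y$. At $x_*$, the return is zero and the next state is drawn from $\kappa$. At $y$, one chooses $\omega\in\varphi^{-1}(y)$, receives $f_1(\omega)$, and moves to $f(\omega)\in Z$.

A plan from $y$ amounts to a probability on $\varphi^{-1}(y)$, and a plan from $x_*$ amounts to a lifting of $\kappa$. Hence, for any medial Banach limit,
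$$v_L(y)=h_L(y),\qquad v_L(x_*)=\Lambda_L(\kappa). \tag{5}$$

## 5 An Example with Discounting

Let $0<\beta<1$. To the problem of Subsection 4.3, add a capital stock $k>0$ with $k_{t+1}=k_t/\beta$, and let the return be $ku(x)$. The partial sums are multiplied by $k_0$, so Assumption 1 holds with $W=k$.

If $v$ is a solution between $\underline v$ and $\overline v$, then $g(k,x)=v(k,x)/k+\psi(x)$ equals its own expectation at the next state. The earlier argument, applied at $k=1$, produces a measurable charge. Thus Theorem 4 remains true if attention is restricted to any fixed $\beta\in(0,1]$.

## 6 Appendix A: Proofs of Theorems 1 and 2

### 6.1 Sufficiency in Theorem 1

A *mean* is a positive linear functional $m$ on $\ell^\infty$ with $m\mathbf 1=1$. We define $h_m$ and $\Lambda_m$ as before. A *test* is a triple $(\varphi,f,\mu)$, where $\varphi$ and $f$ are as in the Definition and $\mu$ is a measure on $Y$.

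**Lemma 6.1.** *For every mean $m$ and every test, there is a bounded Borel function $w$ on $Y$ with $\Lambda_m(\kappa)=\int w\,d\kappa$ for all $\kappa\ll\mu$.*

*Proof.* For $p\in L^1_+(\mu)$, the measure $p\mu$ can be lifted, so $|\Lambda_m(p\mu)|\le\|f\|\,\|p\|_1$. The map $p\mapsto\Lambda_m(p\mu)$ is positively homogeneous. It is superadditive because liftings can be added.

It is also subadditive. Indeed, a lifting $\nu$ of $(p_1+p_2)\mu$ is the sum of the liftings $\big(\frac{p_i}{p_1+p_2}\circ\varphi\big)\nu$ of $p_i\mu$, $i=1,2$. Hence the map extends to a bounded linear functional on $L^1(\mu)$, which is represented by some $w\in L^\infty(\mu)$. □

Fix a problem and a Banach limit $L$. For admissible $\kappa$, let $J(\kappa)=\sup_{P\in\Pi(\kappa)}LU(P)$.

**Lemma 6.2.** *For every measure $\mu$ on $X$, there is a Borel function $w:X\to[-\infty,\infty)$ with $w\le W$ such that $J(\kappa)=\int w\,d\kappa$ for all admissible $\kappa\ll\mu$. If $L$ is a Bellman limit, then $w=v_L$ $\mu$-a.e.*

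*Proof.* Let $\varphi:\Pi\to X$ be the projection, let $d(P)=\inf_{T\ge0}U_T(P)$, and let
$$\Omega_k=\{(x,P)\in\Pi:W(x)\le k,\ d(P)\ge-k\}.$$
These sets increase to the set of good plans. Choose a Borel set $X_k\subset\varphi(\Omega_k)$ of the same $\mu$-measure as $\varphi(\Omega_k)$. Apply Lemma 6.1 to the surjection $\Omega_k\cap\varphi^{-1}(X_k)\to X_k$, with $f=U$ and the measure $\mu|_{X_k}$.

Call the resulting function $w_k$. We may take $w_k\le W$, and we set $w_k=-\infty$ off $X_k$. Let $w=\sup_kw_k$. If $L$ is a Bellman limit, then (3) gives $w_k(x)=\sup\{LU(P):(x,P)\in\Omega_k\}$ a.e., so $w=v_L$ a.e.

To see that $J(\kappa)\le\int w\,d\kappa$, let $P\in\Pi(\kappa)$ be good, with mixing measure $\nu$ on $\Pi$. By (1), we have $U_T\le\min_{t\le T}U_t+W\circ\varphi$ on $\Pi$. Monotone convergence therefore gives $\int d\,d\nu>-\infty$. Hence $\nu$ is concentrated on $\bigcup_k\Omega_k$, and $\|U\|_\infty\le W\circ\varphi-d$ is $\nu$-integrable. Thus $\int_{\Omega_k}U\,d\nu\to U(P)$ in norm, and
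$$LU(P)=\lim_kL\int_{\Omega_k}U\,d\nu\le\lim_k\int_{\Omega_k}w\circ\varphi\,d\nu=\int w\,d\kappa .$$

For the reverse inequality, suppose that $\int w\,d\kappa>-\infty$, and let $\epsilon>0$. Partition a set of full $\kappa$-measure into Borel sets $E_k$ on which $w_k>w-\epsilon$. Choose liftings $\nu_k$ of $\kappa|_{E_k}$ to $\Omega_k$ such that $z^k=\int U\,d\nu_k$ satisfies
$$Lz^k\ge\int_{E_k}(w-2\epsilon)\,d\kappa .$$
Let $c_k=\int_{E_k}W d\kappa$. Integrating (1) gives $z^k_{T+n}\le z^k_T+c_k$, so $Lz^k-c_k\le z^k_T\le c_k$ for all $T$. Therefore $\sum_k\|z^k\|_\infty<\infty$. The plan $P$ with mixing measure $\sum_k\nu_k$ then satisfies $LU(P)=\sum_kLz^k\ge\int w\,d\kappa-2\epsilon$. □

**Lemma 6.3.** *If $L$ is a Bellman limit or the problem is dominated, then $v_L$ solves the Bellman equation, and*
$$J(\kappa)=\int v_L\,d\kappa\quad\text{for all admissible }\kappa. \tag{6}$$

*Proof.* Let $\pi$ range over the probabilities on $D$ with first marginal $\kappa$. Let $\pi q$ be the resulting law of the next state, which is admissible. Any such $\pi$ can be followed by any plan in $\Pi(\pi q)$. Since $L$ is linear and shift invariant, the identity in (1) gives
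$$J(\kappa)=\sup_\pi\Big\{\int u\,d\pi+\beta J(\pi q)\Big\}. \tag{7}$$

If $L$ is a Bellman limit, then (6) and the universal measurability of $v_L$ follow from Lemma 6.2, since $\mu$ is arbitrary there.

Suppose instead that the problem is dominated by $\mu$, and take $w$ from Lemma 6.2. Then (7) reads $J(\kappa)=\sup_\pi\int Q\,d\pi$, where
$$Q(x,a)=u(x,a)+\beta\int w\,dq(\cdot|x,a)$$
is Borel and at most $2W(x)$. Taking $\kappa=\delta_x$ gives $v_L(x)=\sup_aQ(x,a)$. Thus the sets $\{v_L>c\}$ are analytic, and $J(\kappa)\le\int v_Ld\kappa$. For equality, take a Borel function $\tilde v$ equal to $v_L$ $\kappa$-a.e., and lift $\kappa$ to $\{(x,a)\in D:Q(x,a)\ge\tilde v(x)-\epsilon\}$.

In both cases $v_L\in V$, because $v_L\le W$. Substituting (6) into (7) with $\kappa=\delta_x$ yields (2). □

### 6.2 Necessity in Theorem 1

Suppose that $v_L$ satisfies (2) in the problem of Subsection 4.4. By (4), the equation at the state $\delta_z$ says that $Lz=z_1+v_L(z)$. The equations at $z$ and at $\gamma$ then become
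$$Lz=L\sigma z,\qquad L\int z\,d\gamma=\int Lz\,d\gamma. \tag{8}$$
Two-point measures $\gamma$ show that $L$ is affine on $Z$. Since $L0=0$ and $r$ is arbitrary, $L$ is a Banach limit.

Each instance of shift invariance or affinity uses (2) at finitely many states, from which only countably many states can be reached. These form a dominated problem. This proves necessity in (ii).

If $v_L$ is a solution in every problem, then (8) holds for all $\gamma$, so $L$ is medial. In the extended problem, (5) shows that $h_L$ is universally measurable and that (2) at $x_*$ is (3). This proves necessity in (i). □

### 6.3 Proof of Theorem 2

Let $P\in\Pi(x)$. By (2), the sequence $U_T+R_T$ is nonincreasing and at most $v(x)$. If $P$ is good, $R$ is therefore bounded or tends to $-\infty$. If $P$ satisfies the first inequality in (b), then $U+R$ is bounded, so $R$ is bounded or tends to $\infty$. Thus $LR$ is defined in both conditions.

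Under (a), every good plan satisfies $LU\le LU+LR\le v(x)$, so $v_L\le v$. A plan as in (b) has bounded $R$, hence bounded $U$, and it satisfies $v(x)\le LU+2\epsilon$. Thus (b) gives $v\le v_L$.

Conversely, let $v=v_L$ and let $P$ be good. By (1) and (6),
$$LU(P)=U_T(P)+\beta^TLU(P^T)\le U_T(P)+R_T(P)\le v(x). \tag{9}$$
Applying $L$ in $T$ gives $0\le LR(P)\le v(x)-LU(P)$. This proves (a). Together with (9), it also proves (b), on choosing $P$ with $LU(P)\ge v(x)-\epsilon$. □

## 7 Appendix B: Proof of Theorem 3

A *constraint* is a bounded Borel map $g:\Theta\to\ell^\infty$. A mean $m$ *respects* $g$ if $m\int g\,d\rho\ge0$ for every measure $\rho$ on $\Theta$. The means that respect $g$ form a weak* compact set. Finitely many constraints can be combined into one by taking the disjoint union of their domains.

**Lemma 7.1.** *If no mean respects $g$, then $\sup_T\int g_T\,d\rho<0$ for some measure $\rho$.*

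*Proof.* Otherwise the convex cone of all integrals $\int g\,d\rho$ is disjoint from the open convex cone $\{z:\sup_Tz_T<0\}$. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonnegative on the first cone and nonpositive on the second. It is a positive multiple of a mean that respects $g$. □

We use the following consequence of the duality theorem for Fuglede's modulus, due to Ambrosio, Di Marino and Savaré (2015, Theorem 5.1 and Proposition 3.2(ii), with $p=2$).

**Lemma 7.2.** *Let $\mu$ be a measure on a Polish space $Y$, and let $\Sigma$ be an analytic set of probabilities on $Y$. Suppose that no probability $\eta$ concentrated on $\Sigma$ satisfies $\int\kappa\,d\eta(\kappa)\ll\mu$. Then there is a Borel function $F:Y\to[0,\infty]$ with $\int F^2d\mu<\infty$ and $\int F\,d\kappa=\infty$ for all $\kappa\in\Sigma$.*

The next lemma is the central step. It passes from absolutely continuous measures to all measures, at the cost of deleting a null set and changing the mean.

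**Lemma 7.3.** *Let $m$ respect $g:\Theta\to\ell^\infty$. Let $e:\Omega\to\ell^\infty$ be another constraint, $\varphi:\Omega\to Y$ a Borel map, and $\mu$ a measure on $Y$. Suppose that*
$$m\int e\,d\nu\ge0\quad\text{whenever }\varphi_*\nu\ll\mu. \tag{10}$$
*Then there is a Borel $\mu$-null set $N$ such that some mean respects both $g$ and the restriction of $e$ to $\varphi^{-1}(Y\setminus N)$.*

*Proof.* Let $H$ be the Borel set of pairs $(\rho,\nu)$, with $\rho$ a measure on $\Theta$ and $\nu$ a probability on $\Omega$, such that
$$\sup_T\Big(\int g_T\,d\rho+\int e_T\,d\nu\Big)<0. \tag{11}$$
The set $\Sigma=\{\varphi_*\nu:(\rho,\nu)\in H\}$ is analytic.

Suppose that a probability $\eta$ on $\Sigma$ satisfies $\int\kappa\,d\eta\ll\mu$, and lift it to $\eta'$ on $H$. Let $H_n\subset H$ be the set where $\rho(\Theta)\le n$ and the left side of (11) is at most $-1/n$. Choose $n$ with $\eta'(H_n)>0$, and put
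$$\bar\rho=\int_{H_n}\rho\,d\eta',\qquad\bar\nu=\int_{H_n}\nu\,d\eta'.$$
Then $\varphi_*\bar\nu\ll\mu$, so $m(\int g\,d\bar\rho+\int e\,d\bar\nu)\ge0$. But every coordinate of this sequence is at most $-\eta'(H_n)/n$, a contradiction.

Thus Lemma 7.2 provides a function $F$. Let $N=\{F=\infty\}$, which is $\mu$-null. If the conclusion fails for this $N$, Lemma 7.1 gives measures $\rho$ and $\nu$ satisfying (11), with $\nu$ concentrated on $\{F\circ\varphi<\infty\}$. We have $\nu\ne0$ because $m$ respects $g$.

The restrictions $\nu_n$ of $\nu$ to $\{F\circ\varphi\le n\}$ converge to $\nu$ in total variation. Since $e$ is bounded, $(\rho,\nu_n)$ satisfies (11) for large $n$. Dividing both measures by $\nu_n(\Omega)$, we obtain $\kappa\in\Sigma$ with $\int F\,d\kappa\le n$. This contradicts the choice of $F$. □

Say that a mean $L$ *passes* the test $(\varphi,f,\mu)$ if $h_L$ is $\mu$-measurable and $\Lambda_L(\mu)=\int h_L\,d\mu$.

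**Lemma 7.4.** *Assume (N). Let $\mathcal G$ be a family of fewer than $2^{\aleph_0}$ constraints, all respected by a mean $m$. For every test, there is a constraint $g$ such that some mean respects all of $\mathcal G\cup\{g\}$, and every mean that respects $g$ passes the test.*

*Proof.* Take $w$ from Lemma 6.1. Choose liftings $\nu_k$ of $\mu$ with $m\int f\,d\nu_k\to\int w\,d\mu$, and let $\nu^*=\sum_k2^{-k}\nu_k$. Lemma 6.1, applied to $(\mathrm{id}_\Omega,f,\nu^*)$, gives a bounded Borel function $w^*$ on $\Omega$ with $m\int f\,d\nu=\int w^*d\nu$ for all $\nu\ll\nu^*$. In particular,
$$\int(w\circ\varphi-w^*)\,d\nu_k\to0. \tag{12}$$

Define $e$ on $\Omega\sqcup\Omega$ to be $(w\circ\varphi)\mathbf 1-f$ on the first copy and $f-w^*\mathbf 1$ on the second. Map $\Omega\sqcup\Omega$ to $Y\sqcup\Omega$ by $\varphi$ and the identity, and give $Y\sqcup\Omega$ the measure $\mu\oplus\nu^*$. By the choice of $w$ and $w^*$, condition (10) holds.

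For each finite subfamily of $\mathcal G$, Lemma 7.3 gives a null subset of $Y\sqcup\Omega$. By the isomorphism theorem for measures, (N) applies to every measure on a standard Borel space. Hence the union of these null sets is null. Choose Borel sets $Y_0\subset Y$ and $\Omega_0\subset\Omega$, of full $\mu$- and $\nu^*$-measure, that avoid this union.

Let $g$ be the restriction of $e$ to $\varphi^{-1}(Y_0)\sqcup\Omega_0$. Every finite subfamily of $\mathcal G\cup\{g\}$ is respected by some mean. By compactness, so is the whole family.

Now let $L$ be any mean that respects $g$. Then
$$L\int f\,d\nu\le\int w\circ\varphi\,d\nu\quad\text{for $\nu$ concentrated on }\varphi^{-1}(Y_0), \tag{13}$$
$$L\int f\,d\nu\ge\int w^*d\nu\quad\text{for $\nu$ concentrated on }\Omega_0. \tag{14}$$
From (12)–(14) we obtain $\Lambda_L(\mu)=\int w\,d\mu$.

It remains to show that $h_L=w$ a.e. Point masses in (13) give $h_L\le w$ on $Y_0$. Together with (14), they give $w^*\le Lf\le w\circ\varphi$ on $\Omega_1=\Omega_0\cap\varphi^{-1}(Y_0)$, which has full measure for every $\nu_k$. For $\epsilon>0$, let
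$$G=\{\omega\in\Omega_1:w^*(\omega)\ge w(\varphi(\omega))-\epsilon\}.$$
By (12) and Markov's inequality, $\nu_k(\Omega\setminus G)\to0$. Since each $\nu_k$ lifts $\mu$, the analytic set $\varphi(G)$ has full $\mu$-measure. On this set $h_L\ge w-\epsilon$. As $\epsilon$ is arbitrary, $h_L=w$ a.e. □

To complete the proof of Theorem 3, start with the constraint $z\mapsto z-\sigma z$ on $[-1,1]^{\mathbb N}$. The means that respect it are exactly the Banach limits.

Up to Borel isomorphism there are $2^{\aleph_0}$ tests. Index them by the ordinals below $2^{\aleph_0}$, and add one constraint for each test by Lemma 7.4. At limit stages, and at the end, compactness provides a mean that respects all the constraints chosen so far. The final mean is a Banach limit that passes every test. □

## 8 Appendix C: Proof of Proposition 1

Assume CH, and fix a medial Banach limit $L_0$. Medial means on $\ell^\infty(I)$, for countable $I$, are defined as for $I=\mathbb N$. If the $M_n$ are medial means, then so is $c\mapsto L_0\big((M_nc)_n\big)$.

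Let $C=\{0,1\}^{\mathbb N}$, and identify $C$ with $C\times C$. Under CH there is a subset of $C$ of cardinality $2^{\aleph_0}$ that is null for every nonatomic measure, for instance a Luzin set. Let $S\subset C\times C$ be the graph of an injection of $C$ into this set.

Then $S$ is also null for every nonatomic measure. Indeed, only countably many of its points lie over atoms of the second marginal, and the rest lie over a null set. Enumerate $S=\{t_\alpha:\alpha<\omega_1\}$ without repetition. We construct a medial Banach limit $L$ and a bounded Borel map $f$ with $Lf=1_S$.

*Step 1: Construction of a mean.* Let $I$ be the set of pairs $(k,\xi)$ with $k\in\mathbb N$ and $\xi:\{0,1\}^k\to\{-1,1\}$. For $c\in\ell^\infty(I)$, let $\mathbb E_kc$ be the average of $c(k,\cdot)$, and let $Mc=L_0((\mathbb E_kc)_k)$.

For $t\in C$, let $r_t(k,\xi)=\xi(t|k)$, where $t|k$ is the initial segment of length $k$. For finite $F\subset C$, let $r_F=\prod_{t\in F}r_t$. The $r_F$ are orthonormal for the form $M(cc')$. By Bessel's inequality, the set
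$$\operatorname{supp}c=\bigcup\{F:M(cr_F)\ne0\}$$
is countable.

We form a transfinite Riesz product. Let $M_0=M$ and $M_{\alpha+1}c=M_\alpha(c(1+r_{t_\alpha}))$. At a limit ordinal $\alpha<\omega_1$, choose $\alpha_n\uparrow\alpha$ and let $M_\alpha c=L_0((M_{\alpha_n}c)_n)$.

By induction, each $M_\alpha$ is a medial mean, and
$$M_\alpha c=0\quad\text{if }M(cr_F)=0\text{ for all finite }F\subset\{t_\zeta:\zeta<\alpha\}. \tag{15}$$
At a successor, (15) is inherited by applying it to $c$ and $cr_{t_\alpha}$, and $M_{\alpha+1}\mathbf 1=1$ follows by applying it to $r_{t_\alpha}$. The limit step is immediate.

If $t_\alpha\notin\operatorname{supp}c$, then (15) gives $M_{\alpha+1}c=M_\alpha c$. Hence $M_\alpha c$ takes a constant value $M^*c$ for all $\alpha$ such that $S\cap\operatorname{supp}c\subset\{t_\zeta:\zeta<\alpha\}$. This defines a mean $M^*$ that vanishes on finitely supported $c$.

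Since $\operatorname{supp}r_t=\{t\}$, we have $M^*r_t=Mr_t=0$ for $t\notin S$. For $t=t_\alpha$, we have $M^*r_t=M_\alpha(r_t+\mathbf 1)=1$.

*Step 2: The mean $M^*$ is medial.* For $K\subset\{0,1\}^k$, let $\hat c_k(K)=\mathbb E_k[c\prod_{s\in K}\xi(s)]$. For clopen $O\subset C$, let
$$\rho_c(O)=L_0\Big(\Big(\sum_{K\ne\emptyset}\hat c_k(K)^2\,\frac{\#\{s\in K:[s]\subset O\}}{\#K}\Big)_k\Big),$$
where $[s]$ is the cylinder determined by $s$. By Parseval's identity this is at most $\|c\|^2$. It is finitely additive in $O$, so it extends to a Borel measure on the compact space $C$.

For finite $F$ and large $k$, we have $\mathbb E_k(cr_F)=\hat c_k(\{t|k:t\in F\})$. Thus, if $t\in F\cap O$, the Cauchy–Schwarz inequality gives $\rho_c(O)\ge M(cr_F)^2/\#F$. Every point of $\operatorname{supp}c$ is therefore an atom of $\rho_c$.

Let $y\mapsto c(y)$ be bounded and Borel, and let $\mu$ be a measure. The function $y\mapsto\rho_{c(y)}(O)$ is $\mu$-measurable for clopen $O$, hence for Borel $O$. Put $\bar\rho=\int\rho_{c(y)}d\mu$.

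The set $S$ is contained in the union of a countable set $S_0$ and a Borel $\bar\rho$-null set. Consequently $S\cap\operatorname{supp}c(y)\subset S_0$ for a.e. $y$. For a sufficiently large countable $\alpha$, then, $M^*$ agrees with $M_\alpha$ at almost every $c(y)$ and at $\int c\,d\mu$. Since $M_\alpha$ is medial, so is $M^*$.

*Step 3: Conclusion.* Partition $\mathbb N$ into finite intervals $N_i$, $i\in I$, of distinct lengths. Let $Lz$ be the value of $M^*$ at the family of averages of $z$ over the $N_i$. The averages of $z-\sigma z$ tend to zero, so $L$ is a medial Banach limit. Let $f(t)$ be the sequence equal to $r_t(i)$ on $N_i$. Then $Lf=1_S$.

Let $\varphi:C\times C\to C$ be the first projection, and let $\kappa$ be a nonatomic probability. Every fiber meets $S$, so $h_L\equiv1$. Every lifting $\nu$ of $\kappa$ is nonatomic, so $L\int f\,d\nu=\nu(S)=0$.

In the extended problem of Subsection 4.4, $v_L$ is universally measurable by (4) and (5). But $v_L(x_*)=0$, whereas the right side of (2) at $x_*$ equals $1$. □
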